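\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\RR}{\mathsf R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{Sharp Uniqueness Classes for the Reverse-BSDE Diffusion Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
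\maketitle

\begin{abstract}
The reverse-time diffusion that samples an unnormalized density solves a coupled quadratic forward-backward stochastic differential equation (FBSDE). Batista, Gon\c calves, Saporito and Targino proved that it is the only solution satisfying two exponential moment conditions, both involving the unknown score. We determine exactly how much integrability of the control $Z$ uniqueness requires, for every positive, locally Lipschitz target. Among feedback solutions $Z_t=z(t,X_t)$, with $z$ merely measurable, a third moment suffices in every dimension and no smaller moment does. Among general adapted solutions, the threshold lies just below exponential integrability of $|Z_t|^2$. Both statements are instances of exact integral tests. The same tests decide whether a vanishing terminal residual forces convergence of the sampler in total variation. Without any integrability condition, every probability density is the output law of some strong solution.
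\end{abstract}

\section{Introduction}

Diffusion models generate samples by running a noising process backwards in time \cite{Song}. The reversed process is again a diffusion \cite{Anderson,HP}, and its drift involves the score of the noised distribution. In Bayesian statistics there are usually no samples from which to learn this score, and one has only an unnormalized density $\pi$.

For that setting, Batista, Gon\c calves, Saporito and Targino \cite{BGST} proposed to solve an FBSDE whose terminal condition is $\log\pi$ and whose $Z$ process takes the place of the score. The proposal rests on uniqueness: a solution found by some other means must be the reverse diffusion. Their main theorem establishes this for smooth positive targets with a globally Lipschitz score, among solutions whose distance to the score satisfies Novikov's condition and a second exponential moment condition. These conditions involve the very function that the method is meant to compute.

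In this paper we look for conditions on $Z$ alone, and we find the optimal ones. The answer depends strongly on whether $Z$ may use the past of the trajectory. If it may, even moments of all orders do not give uniqueness. If $Z$ is a function of the current time and state, as in the neural parametrizations of \cite{BGST}, then
\[
\E\int_0^T|Z_t|^3\,dt<\infty
\]
is enough, and the exponent $3$ cannot be lowered.

Several earlier works are close to ours. Quadratic BSDEs can have many square-integrable solutions, as was shown with Brownian hitting times in \cite{AIP,FMW}; a related construction for superquadratic drivers appears in \cite{DHB}. Uniqueness for decoupled convex quadratic BSDEs holds under exponential integrability of $Y$ \cite{DHR}. For coupled equations, bounds on the error in terms of the terminal residual were obtained in \cite{HanLong,NHO} under conditions of weak coupling type. Bender and Flierl \cite{BF} allow strong coupling, assuming a bounded drift, a Lipschitz driver, a smooth decoupling field and bounded Lipschitz controls. These results do not cover the equation studied here. We are not aware of an earlier polynomial moment threshold for its feedback solutions.

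Our contributions are the following. Theorem~\ref{thm:main} gives necessary and sufficient integral tests for uniqueness, among feedback solutions and among all solutions. Theorem~\ref{thm:structure} describes the solutions for an arbitrary integrable target, and it recovers the theorem of \cite{BGST} with none of its three regularity assumptions. Theorem~\ref{thm:stable} extends both tests to approximate solutions. The main new step is an isoperimetric estimate on path space, Proposition~\ref{prop:key}. It combines the rotation argument of Kindler, Kirshner and O'Donnell \cite{KKO} with a comparison of the value process along two nearby trajectories.

\section{Reverse diffusions}

Let $\pi:\R^n\to[0,\infty)$ be a Borel function with $c=\int\pi\in(0,\infty)$, let $p_0=\pi/c$, and let $\beta:[0,T]\to(0,\infty)$ be continuous. The noising process is
\[
d\cX_t=-\tfrac12\beta^2(t)\cX_t\,dt+\beta(t)\,d\mathcal W_t,\qquad \cX_0\sim p_0,
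\]
where $\mathcal W$ is a Brownian motion. We write $p(t,\cdot)$ for the density of $\cX_t$, and set $\mu=p(T,\cdot)$ and $b(t)=\beta(T-t)$.

It is convenient to describe the time reversal of $\cX$ as a Doob transform, in the spirit of F\"ollmer \cite{Follmer}. Let $\RR$ be the law on $C([0,T];\R^n)$ of the \emph{reference process}
\begin{equation}\label{eq:ref}
dX_t=\tfrac12b^2(t)X_t\,dt+b(t)\,dB_t,\qquad X_0\sim\mu .
\end{equation}
Its transition density $\varphi_{s,t}(x,\cdot)$ is that of $N\bigl(m_{s,t}x,(m_{s,t}^2-1)I_n\bigr)$, where $m_{s,t}=\exp(\frac12\int_s^tb^2)$. For $t<T$ put
\[
h(t,x)=\int\varphi_{t,T}(x,y)\pi(y)\,dy,\qquad u=\log h,\qquad z^\star=b\,\nabla u .
\]
The function $h$ is positive, $C^1$ in $t$ and smooth in $x$, and $h(0,\cdot)$ is bounded. The backward Kolmogorov equation for $h$ reads
\begin{equation}\label{eq:pde}
\partial_tu+\tfrac12b^2\bigl(x\cdot\nabla u+\Delta u+|\nabla u|^2\bigr)=0 .
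\end{equation}
The transition density of $\cX$ from $(T-t,y)$ to $(T-s,x)$ is $m_{s,t}^n\varphi_{s,t}(x,y)$. Hence $c\,p(T-t,x)=m_{t,T}^nh(t,x)$, so $u$ is the function used in \cite{BGST} and $\nabla u$ is the score. Multiplying transition densities shows that $(\cX_{T-t})_{t\le T}$ has law
\begin{equation}\label{eq:Pstar}
\PP^\star=f^\star\cdot\RR,\qquad f^\star(X)=\frac{\pi(X_T)}{h(0,X_0)} .
\end{equation}

The following assumption is used only where it is mentioned.

\begin{assumption}[Local regularity]\label{ass}
The function $\pi$ is strictly positive and locally Lipschitz.
\end{assumption}

\begin{remark}
Assumption 2 of \cite{BGST} already makes $\pi$ positive and $C^2$. Assumption~\ref{ass} imposes nothing at infinity. It covers, for instance, the target $\exp(-x_1^4-x_2^4)$ from the experiments of \cite{BGST}, whose score is not Lipschitz.
\end{remark}

\subsection{Other approaches to uniqueness}

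The usual route to uniqueness is to remove $Z$ from the drift by Girsanov's theorem, which requires a stochastic exponential to be a true martingale. Classical sufficient conditions are Novikov's criterion, the condition $\sup_t\E\exp(a|Z_t|^2)<\infty$ for some $a>0$ \cite[Section 6.2]{LS}, and the linear growth condition of Bene\v s (see \cite{KL}). Our test for general solutions sharpens the second of these. Our test for feedback solutions has a different origin, since it uses the terminal condition and the Markov property together.

\section{Uniqueness for the reverse FBSDE}

The FBSDE of \cite{BGST} is
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX_t=\bigl(\tfrac12b^2(t)X_t+b(t)Z_t\bigr)dt+b(t)\,dW_t,\qquad X_0\sim\mu,\\
dY_t=\tfrac12|Z_t|^2dt+Z_t\cdot dW_t,\\
Y_T=\log\pi(X_T).
\end{cases}
\end{equation}
We work on any filtered probability space $(\Omega,(\cF_t),\PP)$ that satisfies the usual conditions and carries an $(\cF_t)$-Brownian motion $W$. A \emph{controlled triple} consists of continuous adapted processes $X,Y$ and a progressive process $Z$ that satisfy the first two lines of \eqref{eq:fbsde}, with $\int_0^T|Z_t|^2dt<\infty$ a.s. It is a \emph{solution} if the last line holds as well. A solution is called
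\begin{itemize}[itemsep=0pt]
\item \emph{strong} if it is adapted to the augmented filtration of $(X_0,W)$;
\item a \emph{feedback solution} if $Z_t=z(t,X_t)$ for a Borel function $z$;
\item \emph{canonical} if $Y_t=u(t,X_t)$ and $Z_t=z^\star(t,X_t)$ for $t<T$.
\end{itemize}
Identities for $Z$ are understood $dt\otimes d\PP$-a.e.

Let $\tau_k=\inf\{t:|X_t|\ge k\}\wedge T$. For a nondecreasing function $g:[0,\infty)\to[1,\infty)$, let $\cU_g$ be the class of solutions such that
\begin{equation}\label{eq:class}
\E\int_0^{\tau_k}|Z_t|^2\,g(|Z_t|)\,dt<\infty\qquad\text{for every }k\ge1 .
\end{equation}
This condition is local in space and does not refer to the score. Our main result identifies the functions $g$ for which it selects the reverse diffusion.

\begin{theorem}[Sharp uniqueness classes]\label{thm:main}
Suppose that Assumption~\ref{ass} holds. Given $(X_0,W)$, there is exactly one canonical solution $(X^\star,Y^\star,Z^\star)$. It is strong, it belongs to every $\cU_g$, and $X_T^\star\sim p_0$. Moreover:
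\begin{enumerate}[label=(\alph*)]
\item Every feedback solution in $\cU_g$ is canonical if and only if
\begin{equation}\label{eq:testa}
\int_1^\infty\frac{g(r)}{r^2}\,dr=\infty .
\end{equation}
If \eqref{eq:testa} fails, then for every open ball $\cB$ the class $\cU_g$ contains a strong feedback solution with $X_T\in\cB$ a.s.
\item Every solution in $\cU_g$ is canonical if and only if
\begin{equation}\label{eq:testb}
\int_1^\infty\frac{\log g(r)}{r^3}\,dr=\infty .
\end{equation}
If \eqref{eq:testb} fails, then $\cU_g$ contains a strong solution with $\cL(X_T)\ne p_0$.
\end{enumerate}
\end{theorem}

Thus feedback solutions are unique in $L^p(dt\otimes d\PP)$, localized as in \eqref{eq:class}, exactly when $p\ge3$. Integrability of $|Z|^3/\log(2+|Z|)$ still suffices, while that of $|Z|^3/\log^2(2+|Z|)$ does not. For general solutions, integrability of $\exp\bigl(|Z|^2/\log^\gamma(2+|Z|)\bigr)$ suffices for $\gamma=1$ and not for $\gamma>1$. Neither test depends on $n$, $T$, $\beta$ or $\pi$.

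The next result describes the other solutions. For a Borel set $A$ of paths with $\E_\RR[\pi(X_T)\one_A\mid X_0]>0$ a.s., define
\begin{equation}\label{eq:PA}
\PP_A=\frac{\pi(X_T)\one_A}{\E_\RR[\pi(X_T)\one_A\mid X_0]}\cdot\RR .
\end{equation}
This is the reverse diffusion conditioned on $A$, separately for each starting point.

\begin{theorem}[Solutions for an arbitrary target]\label{thm:structure}
Let $\pi\ge0$ be any Borel function with $0<\int\pi<\infty$.
\begin{enumerate}[label=(\roman*)]
\item Given $(X_0,W)$, there is exactly one canonical solution. It is strong, and its forward component has law $\PP^\star$.
\item For every solution, $D_0=u(0,X_0)-Y_0$ is nonnegative and $\TV(\cL(X),\PP^\star)\le1-\E e^{-D_0}$. The solution is canonical if and only if $D_0=0$ a.s. On $\{D_0>0\}$, the variable $V=\int_0^T|z^\star(t,X_t)-Z_t|^2dt$ has, given $\cF_0$, a density proportional to
\begin{equation}\label{eq:IG}
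s^{-3/2}\exp\Bigl(-\frac{D_0^2}{2s}-\frac s8\Bigr),\qquad s>0 .
\end{equation}
\item Consider the solutions whose $Z$ is a progressive functional of $X$. For these, $Y_0$ is a function of $X_0$, and the possible laws of $X$ are exactly the measures $\PP_A$.
\item Every probability density $q$ that vanishes on $\{\pi=0\}$ is the law of $X_T$ for some strong solution.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with \cite{BGST}]
By \eqref{eq:gap} below, the two admissibility conditions of \cite[Theorem 1]{BGST} are $\E e^{V/8}<\infty$ and $\E[Ve^{V/8-D_0/2}]<\infty$. By \eqref{eq:IG}, the second one forces $D_0=0$. Parts (i) and (ii) therefore give that theorem for every target, and without Novikov's condition. Novikov's condition alone is insufficient: by \eqref{eq:IG} it holds whenever $D_0$ is constant, and the solution constructed for Theorem~\ref{thm:main}(b) has $D_0=1$.
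\end{remark}

Here is an informal reason for the exponent $3$. By part (iii), a spurious feedback solution is confined to a proper set $A$ of paths. Gaussian isoperimetry suggests that a proportion at least of order $r$ of the paths lies within distance $r$ of the boundary of $A$. Diffusion blurs a displacement of size $r$ in time $r^2$, so a control without memory must react within that time, at speed $1/r$. Each dyadic scale then contributes $r\cdot r^2\cdot r^{-p}$ to the $p$th moment, and the sum diverges when $p\ge3$. The proofs are given in Appendix~\ref{app:proofs}.

\section{Consequences for the algorithm}

A numerical method does not meet the terminal condition exactly. It produces a controlled triple with a small \emph{residual}
\[
\varepsilon=Y_T-\log\pi(X_T).
\]
The pathwise diagnostic of \cite{BGST} is a discrete version of $\E\varepsilon^2$. As stressed there, a small loss does not by itself guarantee accurate samples; see also the failures of the deep BSDE method reported in \cite{AAO}. The tests of Theorem~\ref{thm:main} say which moment bound closes this gap.

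To allow for time stepping, we call a controlled triple a \emph{feedback triple of mesh $\mathfrak h$} if $Y_0$ is a Borel function of $X_0$ and
\[
Z_t=z(t,X_{t_l}),\qquad t\in[t_l,t_{l+1}),
\]
for a Borel function $z$ and a deterministic partition of $[0,T]$ of mesh $\mathfrak h$. The points $t_l$ are called \emph{nodes}. Mesh $0$ means that $Z_t=z(t,X_t)$, and then every time is a node.

\begin{theorem}[Stability]\label{thm:stable}
Let $(X^i,Y^i,Z^i)_{i\ge1}$ be controlled triples whose residuals tend to $0$ in probability. Suppose that the variables $\sup_t|X^i_t|$ are tight and that
\begin{equation}\label{eq:unif}
\mathcal E_k:=\sup_i\E\int_0^{\tau_k^i}|Z_t^i|^2g(|Z_t^i|)\,dt<\infty\qquad\text{for every }k\ge1 .
\end{equation}
Suppose also that one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $g$ satisfies \eqref{eq:testa}, $\pi$ is bounded away from $0$ on compact sets, and the triples are feedback triples whose meshes tend to $0$;
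\item $g$ satisfies \eqref{eq:testb}.
\end{enumerate}
Then $Y_0^i-u(0,X_0^i)\to0$ in probability and $\TV(\cL(X^i),\PP^\star)\to0$. In particular, $\TV(\cL(X_T^i),p_0)\to0$.
\end{theorem}

Under Assumption~\ref{ass} both tests are necessary, as constant sequences and Theorem~\ref{thm:main} show. Tightness is automatic if $\E\int_0^T|Z^i_t|^2dt$ is bounded, because the forward equation is linear. So for a positive continuous target and feedback triples of vanishing mesh,
\begin{equation}\label{eq:cubic}
\E(\varepsilon^i)^2\to0\quad\text{and}\quad\sup_i\E\int_0^T|Z_t^i|^3dt<\infty
\qquad\Longrightarrow\qquad\TV(\cL(X_T^i),p_0)\to0 .
\end{equation}
Both expectations are taken along the sampler's own trajectories. No continuity of the controls is needed.

\begin{remark}[Gaussian initialization]
The proof of Theorem~\ref{thm:stable} does not use the form of $\mu$. If the triples start from $N(0,I_n)$, they converge to the reverse diffusion started from $N(0,I_n)$. The terminal law of that process is within $\TV(N(0,I_n),\mu)$ of $p_0$.
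\end{remark}

Theorem~\ref{thm:stable} is a consistency statement. It gives no rate and does not assert that training makes the residual small. It allows $Z$ to be frozen on each time step, but the linear part of the dynamics is integrated exactly.

\section{Examples}

\subsection{Collapse for a Gaussian target}

Let $\pi(x)=e^{-|x|^2/2}$, so that $\mu=N(0,I_n)$ and the score is linear. Fix an open ball $\cB$ and consider the strong feedback solution with law $\PP_A$, $A=\{X_T\in\cB\}$, given by Lemma~\ref{lem:doob}. Estimate \eqref{eq:ballmoment} yields $\E\int_0^T|Z_t|^pdt<\infty$ for every $p<3$, with no localization. In particular, $\sup_t|X_t|\in L^2$.

We also have $Y\le0$ and $Y_0\ge-C(1+|X_0|^2)$. Since $e^{Y_0-Y}$ is a supermartingale, $\PP(\inf_tY_t\le Y_0-r)\le e^{-r}$, so $\sup_t|Y_t|$ has all moments. Uniqueness therefore fails in the standard square-integrable class for FBSDEs, even for this target.

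\subsection{Vanishing loss with the wrong limit}

In the same example, switch the control off after time $T-1/i$. The resulting feedback is Lipschitz in $x$, because the Hessian of $\log\int_{\cB}\varphi_{t,T}(x,y)\pi(y)\,dy$ is an affine function of the covariance of a law on $\cB$. We have $X_T^i\to X_T$ and $Y^i_T=Y_{T-1/i}\to Y_T$ a.s., so $\varepsilon^i\to0$ a.s.

Given its endpoints, $X$ is a Gaussian bridge, so $X^i_T$, and hence $\varepsilon^i$, is bounded in every $L^p$. Thus $\E(\varepsilon^i)^2\to0$, and $\E\int_0^T|Z^i_t|^pdt$ is bounded for each $p<3$. Yet $\PP(X^i_T\in\cB)\to1$. The exponent in \eqref{eq:cubic} is therefore optimal.

\subsection{A target with zeros}

Positivity almost everywhere does not suffice in Theorem~\ref{thm:main}(a). Take $\pi(x)=x_1^4e^{-|x|^2}$, $\pi_+=\pi\one_{\{x_1>0\}}$ and $A=\{\pi_+(X_T)>0\}$. Since $\pi_+$ is Lipschitz, the feedback solution with law $\PP_A$ satisfies
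\[
Z_t=b(t)m_{t,T}\,\E[\nabla\log\pi_+(X_T)\mid\cF_t].
\]
As $\int|\nabla\log\pi_+|^3\pi_+<\infty$, Jensen's inequality gives $\E\int_0^{\tau_k}|Z_t|^3dt<\infty$ for all $k$. This solution misses half of the target's mass.

\section{Conclusion}

The reverse-BSDE formulation identifies the target only after a class of solutions has been fixed. We determined all the classes of the form \eqref{eq:class} that do so, and showed that the same conditions make the terminal residual a consistent criterion. For feedback controls the critical quantity is the third moment of $Z$, which suggests monitoring or penalizing it during training. Useful rates in Theorem~\ref{thm:stable}, and their dependence on the dimension, remain open.

\appendix

\section{Changes of measure}\label{app:girsanov}

This appendix collects standard consequences of Girsanov's theorem; see \cite[Chapters 6--7]{LS}. Other facts about continuous martingales are used as stated in \cite{RY}. On the path space we write $X$ for the coordinate process, $B$ for the Brownian motion in \eqref{eq:ref}, and $(\cF_t)$ for the $\RR$-augmented filtration. This filtration is generated by $(X_0,B)$, so its martingales have continuous versions.

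For a controlled triple, let
\[
I_t=\int_0^t|Z_s|^2ds,\qquad\rho_j=\inf\{t:I_t\ge j\}\wedge T,\qquad L_t=e^{Y_0-Y_t}.
\]
The process $L$ is the stochastic exponential of $-\int Z\cdot dW$. The measure $\QQ_j=L_{\rho_j}\cdot\PP$ is a probability that agrees with $\PP$ on $\cF_0$, and with $\QQ_J$ on $\cF_{\rho_j}$ when $J\ge j$. Under $\QQ_j$, the process $W+\int_0^{\cdot\wedge\rho_j}Z_s\,ds$ is a Brownian motion. Let $X^{[j]}$ be the reference process that it drives from $X_0$. Then $X^{[j]}=X$ on $[0,\rho_j]$, and $X^{[j]}$ has law $\RR$ under $\QQ_j$.

A stochastic exponential of a martingale with bracket at most $j$ has second moment at most $e^j$. The Cauchy--Schwarz inequality therefore gives, for every event $E$,
\begin{equation}\label{eq:CS}
\QQ_j(E)^2\le e^j\,\PP(E),\qquad\PP(E)^2\le e^j\,\QQ_j(E).
\end{equation}
Consequently, for every Borel set $\Gamma$ of paths,
\begin{equation}\label{eq:contig}
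\PP(X\in\Gamma)\le\PP(I_T\ge j)+e^{j/2}\RR(\Gamma)^{1/2}.
\end{equation}
In particular, $\cL(X)\ll\RR$.

\begin{lemma}\label{lem:density}
Consider a controlled triple with $Z_t=\zeta(t,X)$ for a progressive functional $\zeta$. On the path space set $I_t=\int_0^t|\zeta|^2ds\in[0,\infty]$ and
\[
N_t=\exp\Bigl(\int_0^t\zeta\cdot dB-\tfrac12I_t\Bigr)\one_{\{I_t<\infty\}} .
\]
Then $N_t(X)=e^{Y_t-Y_0}$ $\PP$-a.s., and
\begin{equation}\label{eq:density}
\E[F(X)\mid\cF_0]=\E_\RR[FN_t\mid X_0]
\end{equation}
for every $F\ge0$ that depends on the path up to time $t$. Under $\RR$, $N$ is a martingale whose continuous version satisfies $d\langle N\rangle_t=N_t^2|\zeta(t,X)|^2dt$.
\end{lemma}

\begin{proof}
Since $X=X^{[j]}$ up to $\rho_j$, the events $\{I_t(X)<j\}$ and $\{I_t(X^{[j]})<j\}$ coincide. On this event the two paths agree up to $t$, and $L_t^{-1}=N_t(X^{[j]})$. Hence
\[
\E[F(X)\one_{\{I_t<j\}}\mid\cF_0]=\E_{\QQ_j}\bigl[(FN_t\one_{\{I_t<j\}})(X^{[j]})\mid\cF_0\bigr]=\E_\RR[FN_t\one_{\{I_t<j\}}\mid X_0].
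\]
Letting $j\to\infty$ proves the first two claims. So $N$ is the density process of $\cL(X)$, and it is a martingale. Define $\rho_j$ on the path space as above. The continuous version of $N$ is the stochastic exponential of $\int\zeta\cdot dB$ on each $[0,\rho_j]$, and it vanishes after $\lim_j\rho_j$. This gives its bracket.
\end{proof}

\section{The reverse SDE and its conditionings}\label{app:reverse}

The next lemma is the classical Doob transform, written in the form we need.

\begin{lemma}\label{lem:doob}
Let $A$ be as in \eqref{eq:PA} and let $H_t=\E_\RR[\pi(X_T)\one_A\mid\cF_t]$. Under $\PP_A$ there is a solution $(X,\log H,Z)$ in which $Z$ is a progressive functional of $X$. If $A=\{(X_0,X_T)\in A'\}$ for a Borel set $A'$, then, for $t<T$,
\[
H_t=h_A(t,X_0,X_t),\qquad Z_t=b(t)\nabla_x\log h_A(t,X_0,X_t),
\]
where $h_A(t,x_0,x)=\int\varphi_{t,T}(x,y)\pi(y)\one_{A'}(x_0,y)\,dy$. In that case the solution is strong, its forward equation has pathwise uniqueness, and it can be realized with any given $(X_0,W)$.
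\end{lemma}

\begin{proof}
Write $dH=\xi\cdot dB$ with $\int_0^T|\xi|^2dt<\infty$. Under $\PP_A=(H_T/H_0)\cdot\RR$, the continuous process $H$ is positive on $[0,T]$, so $Z=\xi/H$ satisfies $\int_0^T|Z|^2dt<\infty$. By Girsanov's theorem for absolutely continuous measures, $W=B-\int Z\,dt$ is a $\PP_A$-Brownian motion. The law of $X_0$ is still $\mu$. It\^o's formula gives $d\log H=Z\cdot dW+\frac12|Z|^2dt$, and $H_T=\pi(X_T)$ $\PP_A$-a.s.

In the special case, the formulas for $H$ and $Z$ follow from the Markov property. The process $X-\int b\,dW$ then solves, path by path, an ordinary differential equation whose right-hand side is locally Lipschitz in the state, locally uniformly in $t<T$. So $X$ is uniquely determined as an adapted functional of $(X_0,W)$. This functional can be applied to any other pair with the same law.
\end{proof}

\begin{lemma}\label{lem:ito}
Let $(X,Z)$ come from a controlled triple with $\pi(X_T)>0$ a.s., and write $z_t^\star=z^\star(t,X_t)$. Then, almost surely, $\int_0^T|z_t^\star|^2dt<\infty$, $u(t,X_t)\to\log\pi(X_T)$ as $t\uparrow T$, and
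\[
du(t,X_t)=\bigl(z_t^\star\cdot Z_t-\tfrac12|z_t^\star|^2\bigr)dt+z_t^\star\cdot dW_t .
\]
\end{lemma}

\begin{proof}
Under $\RR$, $h(t,X_t)$ is a continuous martingale with terminal value $\pi(X_T)$ and finite bracket $\int_0^Th^2|z^\star|^2dt$. The first two claims thus hold $\RR$-a.s.\ on $\{\pi(X_T)>0\}$, and they transfer because $\cL(X)\ll\RR$. The last one is It\^o's formula together with \eqref{eq:pde}.
\end{proof}

\section{Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:structure}, then the isoperimetric estimate and Theorem~\ref{thm:stable}, and finally Theorem~\ref{thm:main}, which relies on all three.

\subsection{The set of solutions}

Part (iv) uses the following fact, due to Gutmann, Kemperman, Reeds and Shepp \cite{GKRS}. We recall a short proof.

\begin{lemma}\label{lem:marginals}
If $0\le f\le\bar f\in L^1(\R^n\times\R^n)$, there is a Borel set $A'$ such that $\bar f\one_{A'}$ has the same two marginals as $f$.
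\end{lemma}

\begin{proof}
The functions between $0$ and $\bar f$ with the marginals of $f$ form a nonempty, convex, weakly compact subset of $L^1$. Let $f_1$ be an extreme point. Suppose that $F=\{a\le f_1\le\bar f-a\}$ has positive measure for some $a>0$. By continuity of translations in $L^1$, for small $v\ne0$ there is a set $E$ of positive measure and diameter less than $|v|$ such that $E$, $E+(v,0)$, $E+(0,v)$ and $E+(v,v)$ lie in $F$. These four sets are disjoint, and
\[
\psi=\one_E-\one_{E+(v,0)}-\one_{E+(0,v)}+\one_{E+(v,v)}
\]
has zero marginals. The functions $f_1\pm a\psi$ contradict extremality. Hence $f_1\in\{0,\bar f\}$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(i) Apply Lemma~\ref{lem:doob} with $A$ the whole path space, and use \eqref{eq:Pstar}.

(ii) Let $D_t=u(t,X_t)-Y_t$ and $\delta_t=z^\star_t-Z_t$. By Lemma~\ref{lem:ito},
\begin{equation}\label{eq:gap}
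D_t=D_0+\int_0^t\delta_s\cdot dW_s-\frac12\int_0^t|\delta_s|^2ds,\qquad D_T=0 .
\end{equation}
So $e^{D-D_0}$ is a supermartingale, and $e^{D_t}\ge\E[e^{D_T}\mid\cF_t]=1$. Thus $D\ge0$.

By the Dambis--Dubins--Schwarz theorem, $D$ is a time change of $s\mapsto D_0+w_s-s/2$, $s\in[0,V]$, where $w$ is a Brownian motion independent of $\cF_0$, possibly on an enlarged space. A Brownian motion with drift takes negative values immediately after its first zero. Since $D\ge0$ and $D_T=0$, $V$ is that first zero. If $D_0=0$, then $V=0$, so $\delta=0$, $D=0$, and the solution is canonical. The converse is immediate. On $\{D_0>0\}$, the first passage time has the inverse Gaussian density \eqref{eq:IG}.

For the bound in total variation, let $F\ge0$. We have $\E[L_TF(X)\one_{\{I_T<j\}}]\le\E_{\QQ_j}F(X^{[j]})=\E_\RR F$. Let $j\to\infty$ and take $F=f^\star\one_\Gamma$. Since $L_Tf^\star(X)=e^{-D_0}$, we get $\E[e^{-D_0}\one_\Gamma(X)]\le\PP^\star(\Gamma)$. Hence $\PP(X\in\Gamma)-\PP^\star(\Gamma)\le1-\E e^{-D_0}$.

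(iii) Each $\PP_A$ occurs, by Lemma~\ref{lem:doob}. Conversely, suppose that $Z$ is a progressive functional of $X$. By Lemma~\ref{lem:density}, $Y_0=\log\pi(X_T)-\log N_T(X)$ is a functional of $X$. It is also $\cF_0$-measurable, so \eqref{eq:density}, applied to $F=(1+e^{Y_0})^{-1}$, shows that $Y_0=y(X_0)$ for a Borel function $y$. The measures $\cL(X)=N_T\cdot\RR$ and $\RR$ are equivalent on $A=\{N_T>0\}$. Hence $N_T=e^{-y(X_0)}\pi(X_T)\one_A$ $\RR$-a.s. Since $\E_\RR[N_T\mid X_0]=1$, this is \eqref{eq:PA}.

(iv) Up to a null set, partition $\{q>0\}$ into countably many bounded Borel sets $S_l$ on which $q/\pi$ is bounded and $q_l=\int_{S_l}q>0$. Partition $\R^n$ into Borel sets $R_l$ with $\mu(R_l)=q_l$. The function
\[
f(x,y)=\sum_lq_l^{-1}\mu(x)q(y)\one_{R_l}(x)\one_{S_l}(y)
\]
has marginals $\mu$ and $q$. For $x\in R_l$ put
\[
\ell(x)=\frac{\mu(x)\sup_{S_l}(q/\pi)}{q_l\inf_{y\in S_l}\varphi_{0,T}(x,y)}\in(0,\infty).
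\]
Then $f\le\bar f$, where $\bar f(x,y)=\ell(x)\varphi_{0,T}(x,y)\pi(y)$. The function $\bar f$ is integrable on each strip $\{j\le\ell<j+1\}\times\R^n$. Applying Lemma~\ref{lem:marginals} on each strip gives a set $A'$ such that $\bar f\one_{A'}$ has marginals $\mu$ and $q$.

Let $A=\{(X_0,X_T)\in A'\}$. The first marginal condition says that $h_A(0,x,x)=\mu(x)/\ell(x)>0$ for a.e.\ $x$. So $(X_0,X_T)$ has density $\bar f\one_{A'}$ under $\PP_A$, and $X_T\sim q$. The solution is strong by Lemma~\ref{lem:doob}.
\end{proof}

\subsection{An isoperimetric estimate for feedback controls}

By Lemma~\ref{lem:density}, a feedback triple with $Y_0=y(X_0)$ may be realized on the path space, with
\[
\PP=N_T\cdot\RR,\qquad H=e^{y(X_0)}N,\qquad Y=\log H .
\]
On each event $\{H_0\le K\}$, the process $H$ is a continuous nonnegative $\RR$-martingale with $d\langle H\rangle=H^2|Z|^2dt$. Fix $a\in(0,\frac12]$ and put
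\begin{gather*}
A=\{H_T>0,\ |\log H_T-\log\pi(X_T)|\le a\},\qquad\alpha=\PP(A^c),\qquad r_A=\RR(A\mid X_0),\\
F_k(\lambda)=\E\int_0^{\tau_k}|Z_t|^2\one_{\{|Z_t|>\lambda\}}\,dt .
\end{gather*}

\begin{proposition}\label{prop:key}
Suppose that $\pi$ is bounded away from $0$ on compact sets. For each integer $K\ge1$ there are constants $e_K$, $C_K$ and $\lambda_K\ge1$, depending only on $K,\pi,\beta,T,n$, such that $e_K\to0$ as $K\to\infty$ and the following holds. For every $\lambda\ge\lambda_K$ and every feedback triple of mesh at most $1/(288\lambda^2)$,
\begin{equation}\label{eq:key}
\E[r_A(1-r_A)]\le e_K+C_K\bigl(\lambda F_{K+1}(\lambda)+\lambda^3\alpha\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Set
\[
k=K+1,\qquad\kappa=\tfrac12\inf_{|x|\le k}\pi(x),\qquad\Delta=\frac1{288\lambda^2},\qquad M=\Bigl\lceil\frac{2m_{0,T}K}{\sqrt\Delta\,\min b}\Bigr\rceil .
\]
Let $s_0=0$, and let $s_{l+1}$ be the first node not smaller than $(s_l+\Delta)\wedge T$, until $s_{\bar l}=T$. Every gap is at most $2\Delta$, and every gap but the last is at least $\Delta$. Thus $\bar l\le C\lambda^2$ and $M\le CK\lambda$.

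\medskip
\noindent\emph{Step 1: at a node, $H$ is nearly a function of the state.}
For each node $t$ there is a Borel function $w_t>0$, with $w_T=\pi$, such that
\begin{equation}\label{eq:O}
O_t=\bigl\{H_t>0,\ H_t/w_t(X_t)\notin[\tfrac12,2]\bigr\}\qquad\text{satisfies}\qquad\PP(O_t)\le2\alpha .
\end{equation}
For $t=T$ this holds because $a<\log2$. Let $t<T$. Since $t$ is a node, $N_T=N_tN_{t,T}$, where $N_{t,T}$ depends only on the path over $[t,T]$. Under $\PP$, the residual equals $Y_t-\Xi$ with $\Xi=\log\pi(X_T)-\log N_{t,T}$. For bounded Borel $\psi$,
\[
\E[\psi(\Xi)\mid\cF_t]=\E_\RR[N_{t,T}\psi(\Xi)\mid X_t]\qquad\PP\text{-a.s.},
\]
by Bayes' formula and the Markov property of $\RR$. So the smallest conditional median of $\Xi$ given $\cF_t$ has the form $\log w_t(X_t)$. If $Y_t$ differs from this median by more than $a$, then $\PP(|Y_t-\Xi|>a\mid\cF_t)\ge\frac12$. This proves \eqref{eq:O}.

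\medskip
\noindent\emph{Step 2: rotation.}
This step is the subadditivity argument of \cite{KKO}. Take a probability $\QQ$ under which $X_0\sim\mu$ and two Brownian motions $B,\widetilde B$ are independent, and let $(\cG_t)$ be their augmented filtration. Let $X^\theta$ be the reference process started at $X_0$ and driven by $B^\theta=B\cos\theta+\widetilde B\sin\theta$. With $U_t=\int_0^tm_{s,t}b(s)\,dB_s$, and $\widetilde U$ defined likewise,
\[
X^\theta_t=m_{0,t}X_0+U_t\cos\theta+\widetilde U_t\sin\theta .
\]
Put $S_t=m_{0,t}|X_0|+|U_t|+|\widetilde U_t|$. Then $|X^\theta_t|\le S_t$ and $|X^\theta_t-X^{\theta'}_t|\le|\theta-\theta'|S_t$. The filtration $(\cG_t)$ is generated by $(X_0,B^\theta)$ and an independent Brownian motion. Hence $H(X^\theta)$ is a $(\cG_t)$-martingale on $\{H_0\le K\}$, with the same bracket as before. Its initial value does not depend on $\theta$.

Let $\theta_j=(j/M)\arccos0$, so that consecutive angles differ by less than $2/M$. The paths $X^{\theta_0}$ and $X^{\theta_M}$ are independent given $X_0$. If the first lies in $A$ and the second does not, then some consecutive pair has the same property. Therefore
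\begin{equation}\label{eq:rotation}
\E[r_A(1-r_A)]\le\QQ\bigl(\sup_tS_t\ge K\bigr)+\PP(H_0>K)+\sum_{j=0}^{M-1}\QQ(E_j),
\end{equation}
where
\[
E_j=\bigl\{X^{\theta_j}\in A,\ X^{\theta_{j+1}}\notin A,\ \sup\nolimits_tS_t<K,\ H_0\le K\bigr\}.
\]
Since $\E[H_0\one_A]=\E_\RR[H_T\one_A]\le2\|h(0,\cdot)\|_\infty$, the first two terms in \eqref{eq:rotation} add up to at most $e_K+\alpha$, with
\[
e_K=\QQ\bigl(\sup_tS_t\ge K\bigr)+2\|h(0,\cdot)\|_\infty/K .
\]

\medskip
\noindent\emph{Step 3: the time at which the two values separate.}
Fix $j$. Write $X,H,Z,O_t$ for the objects attached to $X^{\theta_j}$, and use primes for those attached to $X^{\theta_{j+1}}$. Define
\[
\sigma=\inf\{t:12H'_t\le H_t\wedge\kappa\},\qquad
G=\Bigl\{\sigma<T,\ H_\sigma>0,\ \sup_{t\le\sigma}S_t<K,\ H_0\le K\Bigr\}\in\cG_\sigma,
\]
with $\inf\emptyset=\infty$. Since $H'_0=H_0>0$, continuity gives
\begin{equation}\label{eq:atsigma}
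12H'_\sigma=H_\sigma\wedge\kappa>0\qquad\text{on }G .
\end{equation}
On $E_j$ we have $H_T\ge\pi(X_T)/2\ge\kappa$. In particular $H$ never vanishes there, because a nonnegative martingale is absorbed at $0$.

On $E_j\cap\{\sigma\ge T\}$ we have $H'_T\ge\kappa/12$ and $X'\notin A$. By Markov's inequality, this event has probability at most
\[
\frac{12}\kappa\,\E_\RR\bigl[H_T\one_{A^c}\one_{\{H_0\le K\}}\bigr]\le\frac{12K\alpha}\kappa .
\]
The event $E_j\cap\{\sigma<T\}$ is contained in $G\cap\{H_T\ge\kappa\}$. On $G$, the martingale property and \eqref{eq:atsigma} give $\QQ(H_T\ge\kappa\mid\cG_\sigma)\le1\wedge(H_\sigma/\kappa)=12H'_\sigma/\kappa$. Altogether,
\begin{equation}\label{eq:Ej}
\QQ(E_j)\le\frac{12}\kappa\bigl(K\alpha+\E_\QQ[H'_\sigma\one_G]\bigr).
\end{equation}

\medskip
\noindent\emph{Step 4: after $\sigma$, the two values are not both likely to stay nearly constant.}
We work on $G$. If $\sigma\in[s_l,s_{l+1})$, set $\sigma^+=s_{(l+2)\wedge\bar l}$. This time is $\cG_\sigma$-measurable and satisfies $\sigma^+-\sigma\le4\Delta$. If $\sigma^+<T$, then also $\sigma^+-\sigma\ge\Delta$. Let
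\[
\mathcal C=\bigl\{|H_t-H_\sigma|<H_\sigma/2\text{ and }|X_t|<k\text{ for all }t\in[\sigma,\sigma^+]\bigr\}\setminus O_{\sigma^+},
\]
and define $\mathcal C'$ in the same way with primes. We claim that
\begin{equation}\label{eq:lower}
\QQ(\mathcal C^c\mid\cG_\sigma)+\QQ(\mathcal C'^c\mid\cG_\sigma)\ge\tfrac12\qquad\text{on }G .
\end{equation}

Suppose first that $\sigma^+=T$. On $\mathcal C'$ we would have both $H'_T\ge\pi(X'_T)/2\ge\kappa$ and $H'_T<\frac32H'_\sigma\le\kappa/8$. So $\mathcal C'$ cannot occur, and \eqref{eq:lower} holds.

Suppose next that $\sigma^+<T$. Consider the $\cG_\sigma$-measurable set $\Gamma=\{x:w_{\sigma^+}(x)>H_\sigma/4\}$. On $\mathcal C$ we have $w_{\sigma^+}(X_{\sigma^+})\ge H_{\sigma^+}/2>H_\sigma/4$, so $X_{\sigma^+}\in\Gamma$. On $\mathcal C'$ we have $w_{\sigma^+}(X'_{\sigma^+})\le2H'_{\sigma^+}<3H'_\sigma\le H_\sigma/4$, so $X'_{\sigma^+}\notin\Gamma$.

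Given $\cG_\sigma$, the variables $X_{\sigma^+}$ and $X'_{\sigma^+}$ are Gaussian with the same covariance $(m^2_{\sigma,\sigma^+}-1)I_n\ge\Delta(\min b)^2I_n$. Their means differ by at most $2m_{0,T}K/M$. By Pinsker's inequality, their laws are at total variation distance at most
\[
\frac{m_{0,T}K}{M\sqrt\Delta\,\min b}\le\frac12 .
\]
Hence $\QQ(\mathcal C\mid\cG_\sigma)+\QQ(\mathcal C'\mid\cG_\sigma)\le\frac32$, which is \eqref{eq:lower}.

\medskip
\noindent\emph{Step 5: a fast change of value requires a large control.}
Let
\[
\Theta=\int_0^{\tau_k(X)}H_t|Z_t|^2\one_{\{|Z_t|>\lambda\}}\,dt+\sum_{l=1}^{\bar l}H_{s_l}\one_{O_{s_l}},
\]
and define $\Theta'$ with primes. Since $H/H_0$ is the density process of $\PP$, \eqref{eq:O} gives
\begin{equation}\label{eq:Theta}
\E_\QQ[\Theta\one_{\{H_0\le K\}}]=\E_\QQ[\Theta'\one_{\{H_0\le K\}}]\le K\bigl(F_k(\lambda)+2\bar l\alpha\bigr).
\end{equation}
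On $G$, let $\varrho$ be the minimum of $\sigma^+$ and the first time after $\sigma$ at which $|H_t-H_\sigma|\ge H_\sigma/2$ or $|X_t|\ge k$. Then $\varrho\le\tau_k(X)$. If $\mathcal C$ fails, one of the following three events occurs.
\begin{enumerate}[label=(\arabic*)]
\item $|X|$ reaches $k$ during $[\sigma,\sigma^+]$. We have $|X_\sigma|<k-1$ and $\sigma^+-\sigma\le4\Delta$. By \eqref{eq:ref} and Doob's inequality, the conditional probability is at most $\frac1{16}$ once $\lambda$ is large enough. This requirement defines $\lambda_K$.
\item $|H_\varrho-H_\sigma|=H_\sigma/2$. Since $H\le\frac32H_\sigma$ on $[\sigma,\varrho]$, Chebyshev's inequality bounds the conditional probability by
\[
\frac4{H_\sigma^2}\E_\QQ\Bigl[\int_\sigma^\varrho H_t^2|Z_t|^2dt\Bigm|\cG_\sigma\Bigr]
\le36\lambda^2\Delta+\frac6{H_\sigma}\E_\QQ\Bigl[\int_\sigma^\varrho H_t|Z_t|^2\one_{\{|Z_t|>\lambda\}}dt\Bigm|\cG_\sigma\Bigr],
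\]
and $36\lambda^2\Delta=\frac18$.
\item $O_{\sigma^+}$ occurs and $H_{\sigma^+}>H_\sigma/2$. The conditional probability is at most $2H_\sigma^{-1}\E_\QQ[\sum_{l\ge1}H_{s_l}\one_{O_{s_l}}\mid\cG_\sigma]$.
\end{enumerate}
Therefore
\[
\QQ(\mathcal C^c\mid\cG_\sigma)\le\frac3{16}+\frac6{H_\sigma}\E_\QQ[\Theta\mid\cG_\sigma]\qquad\text{on }G,
\]
and the same bound holds with primes. Insert both bounds in \eqref{eq:lower} and use $H_\sigma\ge H'_\sigma$. This yields
\[
H'_\sigma\le48\,\E_\QQ[\Theta+\Theta'\mid\cG_\sigma]\qquad\text{on }G .
\]
By \eqref{eq:Ej} and \eqref{eq:Theta},
\[
\QQ(E_j)\le\frac{12K}\kappa\bigl(\alpha+96F_k(\lambda)+192\,\bar l\alpha\bigr).
\]
Summing over $j$ in \eqref{eq:rotation}, with $M\le CK\lambda$ and $\bar l\le C\lambda^2$, proves \eqref{eq:key}.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We omit the index $i$ when no confusion can arise. The variables $I_T$ are tight, since $\PP(I_T\ge j)\le\PP(\tau_k<T)+\mathcal E_k/j$. Choose $a_i\downarrow0$ such that $\PP(|\varepsilon^i|>a_i)\le a_i$. We may assume that $a_i\le\frac12$.

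\medskip
\noindent\emph{Step 1: a reduction.}
It suffices to find, for each $i$, a probability $\QQ$ equal to $\PP$ on $\cF_0$, a reference process $\widetilde X$ started at $X_0$ and driven by a $(\QQ,(\cF_t))$-Brownian motion, and an event $A$, such that
\begin{equation}\label{eq:reduction}
\begin{gathered}
\PP(A)\to1,\qquad\QQ(A)\to1,\\
\widetilde X=X,\quad|\varepsilon|\le a_i\quad\text{and}\quad d\PP=e^{Y_T-Y_0}\,d\QQ\quad\text{on }A .
\end{gathered}
\end{equation}
Indeed, let $\widetilde\PP=f^\star(\widetilde X)\cdot\QQ$. This probability agrees with $\PP$ on $\cF_0$, and under it $\widetilde X$ has law $\PP^\star$. The $\QQ$-law of the integrable variable $f^\star(\widetilde X)$ does not depend on $i$, so $\widetilde\PP(A)\to1$. With $D_0=u(0,X_0)-Y_0$, we have $d\PP=e^{D_0+\varepsilon}d\widetilde\PP$ on $A$. Hence
\[
e^{D_0-a_i}\,\widetilde\PP(A\mid\cF_0)\le\PP(A\mid\cF_0)\le e^{D_0+a_i}\,\widetilde\PP(A\mid\cF_0).
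\]
Both conditional probabilities tend to $1$ in probability, so $D_0\to0$ in probability. For $\eta>0$ and any Borel set $\Gamma$ of paths,
\[
\PP^\star(\Gamma)\le\widetilde\PP(A^c)+\PP(|D_0|>\eta)+e^{\eta+a_i}\,\PP(X\in\Gamma).
\]
This gives convergence in total variation.

\medskip
\noindent\emph{Step 2: case (a).}
Work on the path space with $\QQ=\RR$, $\widetilde X=X$, and the set $A$ of Proposition~\ref{prop:key} for $a=a_i$. Then $\alpha\le a_i$, and only $\RR(A)\to1$ remains to be shown in \eqref{eq:reduction}.

Fix $K$, put $k=K+1$, and fix $\Lambda>\lambda_K$. Let $\nu$ be the measure on $(0,\infty)$ with $\nu((\lambda,\infty))=F_k(\lambda)$, so that $\int g\,d\nu\le\mathcal E_k$. Suppose that $\lambda F_k(\lambda)\ge\eta$ on $[\lambda_K,\Lambda]$. Then the tails of $\nu$ dominate those of $\eta r^{-2}\one_{[\lambda_K,\Lambda]}(r)\,dr$. As $g$ is nondecreasing, it follows that $\mathcal E_k\ge\eta\int_{\lambda_K}^\Lambda g(r)r^{-2}dr$. This bounds the infimum of $\lambda F_k(\lambda)$ over $[\lambda_K,\Lambda]$, uniformly in $i$.

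For large $i$, the mesh condition of Proposition~\ref{prop:key} holds for all $\lambda\le\Lambda$. Also $\Lambda^3\alpha\to0$. Thus
\[
\limsup_{i\to\infty}\E[r_A(1-r_A)]\le e_K+C_K\,\mathcal E_k\Bigl(\int_{\lambda_K}^\Lambda\frac{g(r)}{r^2}\,dr\Bigr)^{-1}.
\]
Let $\Lambda\to\infty$, using \eqref{eq:testa}, and then let $K\to\infty$. We obtain $\E[r_A(1-r_A)]\to0$.

The set $\Gamma=A\cap\{r_A\le\frac12\}$ satisfies $\RR(\Gamma)\le2\E[r_A(1-r_A)]\to0$. By \eqref{eq:contig} and the tightness of $I_T$, $\PP(\Gamma)\to0$. Since $\PP(A)\to1$, we get $\PP(r_A\le\frac12)\to0$. Finally, $r_A$ is a function of $X_0$, so
\[
\RR(A^c)=\E[1-r_A]\le2\E[r_A(1-r_A)]+\PP(r_A\le\tfrac12)\to0 .
\]

\medskip
\noindent\emph{Step 3: case (b).}
We first show, with the notation of Appendix~\ref{app:girsanov}, that
\begin{equation}\label{eq:noloss}
\lim_{J\to\infty}\sup_i\QQ_J(I_T\ge J)=0 .
\end{equation}
Fix $\gamma>0$ and choose $k$ with $\RR(\sup_t|X_t|\ge k)\le\gamma/2$. Suppose that $\QQ_J(I_T\ge J)\ge\gamma$ for some $i$ and some integer $J$. For $1\le j\le J$, the event $\{I_T\ge j\}$ belongs to $\cF_{\rho_j}$, so $\QQ_j(I_T\ge j)\ge\gamma$. The numbers
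\[
d_j=\E_{\QQ_j}[\rho_j-\rho_{j-1}]=\E_{\QQ_J}[\rho_j-\rho_{j-1}]
\]
are positive and have sum at most $T$. By Markov's inequality, the event
\[
G_j=\Bigl\{I_T\ge j,\ \sup_{t\le\rho_j}|X_t|<k,\ \rho_j-\rho_{j-1}\le4d_j/\gamma\Bigr\}
\]
satisfies $\QQ_j(G_j)\ge\gamma/4$. By \eqref{eq:CS}, $\PP(G_j)\ge\gamma^2e^{-j}/16$.

Put $r_j=(\gamma/(8d_j))^{1/2}$. On $G_j$ we have $\int_{\rho_{j-1}}^{\rho_j}|Z_t|^2dt=1$, and the times at which $|Z_t|\le r_j$ contribute at most $\frac12$. Hence $\mathcal E_k\ge\gamma^2e^{-j}g(r_j)/32$. In other words, $\log g(r_j)\le j+C$, where $C\ge0$ does not depend on $i$ or $J$. If $\log g(r)>j+C$, then $r>r_j$. Therefore
\[
J\wedge\log g(r)\le C+1+\#\{j\le J:r_j<r\}.
\]
Integrating gives
\[
\int_1^\infty\frac{J\wedge\log g(r)}{r^3}\,dr\le\frac{C+1}2+\frac12\sum_{j\le J}r_j^{-2}\le\frac{C+1}2+\frac{4T}\gamma .
\]
By \eqref{eq:testb} and monotone convergence, this bounds $J$ independently of $i$. So \eqref{eq:noloss} holds.

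Now choose integers $j_i\to\infty$ with $e^{j_i}a_i\to0$. Take $\QQ=\QQ_{j_i}$, $\widetilde X=X^{[j_i]}$ and $A=\{|\varepsilon|\le a_i,\ I_T<j_i\}$. Then $\PP(A)\to1$ by tightness, and $\QQ(A)\to1$ by \eqref{eq:CS} and \eqref{eq:noloss}. The other requirements of \eqref{eq:reduction} hold by construction.
\end{proof}

\subsection{The two integral tests}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the canonical solution.}
By Theorem~\ref{thm:structure}(i), we only need to check that $z^\star$ is bounded on $[0,T)\times\{|x|\le k\}$. Let $\chi$ be a compactly supported Lipschitz cutoff equal to $1$ on $\{|y|\le m_{0,T}k+1\}$, and split $\pi=\chi\pi+(1-\chi)\pi$ in the definition of $h$. The first part contributes a bounded gradient, because $\chi\pi$ is Lipschitz. So does the second, because $\pi\in L^1$ and $\nabla_x\varphi_{t,T}(x,y)$ is uniformly bounded on $\{|y-m_{t,T}x|\ge1\}$. Finally, $h$ is bounded below on this set, since $\pi$ is positive and continuous. Hence $|z^\star|\le C_k$ there.

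\medskip
\noindent\emph{Step 2: the tests are sufficient.}
By Theorem~\ref{thm:structure}(iii), a feedback solution is a feedback triple of mesh $0$. In either case of the theorem, apply Theorem~\ref{thm:stable} to the constant sequence given by the solution. We get $Y_0=u(0,X_0)$, so the solution is canonical by Theorem~\ref{thm:structure}(ii).

\medskip
\noindent\emph{Step 3: \eqref{eq:testa} is necessary.}
Let $A=\{X_T\in\cB\}$. Lemma~\ref{lem:doob} gives a strong feedback solution with $X_T\in\cB$. It is not canonical, since $p_0(\cB)<1$. We claim that, for every $p\ge1$,
\begin{equation}\label{eq:ballmoment}
\E[|Z_t|^p\mid X_0]\le C_p\,e^{C_p|X_0|}\,(T-t)^{(1-p)/2}.
\end{equation}
Write $m=m_{t,T}$ and $s=(m^2-1)^{1/2}$, so that $s^2$ is comparable to $T-t$. Let
\[
\chi(y)=1\wedge\frac{\operatorname{dist}(y,\cB^c)}s,\qquad\Sigma=\{y\in\cB:\operatorname{dist}(y,\cB^c)\le s\}.
\]
We differentiate the Lipschitz function $\pi\chi$ directly, and the Gaussian kernel for the remainder. With $\xi\sim N(0,I_n)$,
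\[
\nabla_xh_A=m\,\E\bigl[\nabla(\pi\chi)(mx+s\xi)\bigr]+\frac ms\,\E\bigl[\xi\,\bigl(\pi(\one_\cB-\chi)\bigr)(mx+s\xi)\bigr].
\]
By Assumption~\ref{ass}, $|\nabla(\pi\chi)|\le\pi\one_\cB\,(C+s^{-1}\one_\Sigma)$ a.e. Dividing by $h_A$ gives
\[
|Z_t|\le C\,\E\bigl[1+s^{-1}(1+|\xi_t|)\one_\Sigma(X_T)\bigm|\cF_t\bigr],\qquad\xi_t=\frac{X_T-mX_t}s .
\]
Given $(X_0,X_T)$, the path has the same law under $\PP_A$ as under $\RR$. So $\xi_t$ is conditionally Gaussian, with covariance at most $I_n$ and mean $s(X_T-m_{0,T}X_0)/(m_{0,T}^2-1)$. This mean is bounded by $C(1+|X_0|)$.

Given $X_0$, the density of $X_T$ is proportional to $\pi\,\varphi_{0,T}(X_0,\cdot)\one_\cB$. The ratio of its values at any two points of $\cB$ is at most $Ce^{C|X_0|}$, so the density itself obeys a bound of this form. The volume of $\Sigma$ is at most $Cs$. Jensen's inequality now gives \eqref{eq:ballmoment}.

Note that $\tau_k=0$ unless $|X_0|<k$. Using \eqref{eq:ballmoment} with $p=2$ and $p=4$, we get $F_k(0)<\infty$ and
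\[
F_k(\lambda)\le C_k'\int_0^T\min\bigl(v^{-1/2},\lambda^{-2}v^{-3/2}\bigr)\,dv\le\frac{4C'_k}\lambda .
\]
Since $g$ is nondecreasing, comparison of tails yields
\[
\E\int_0^{\tau_k}|Z_t|^2g(|Z_t|)\,dt\le g(1)F_k(0)+4C'_k\int_1^\infty\frac{g(r)}{r^2}\,dr .
\]
So the solution belongs to $\cU_g$ whenever \eqref{eq:testa} fails.

\medskip
\noindent\emph{Step 4: \eqref{eq:testb} is necessary.}
We use the hitting-time mechanism of \cite{AIP,FMW}, run at a speed adapted to $g$. Suppose that \eqref{eq:testb} fails. Then $\Psi(r)=r+\log g(2r)$ is increasing and unbounded, and $\int_1^\infty\Psi(r)r^{-3}dr<\infty$. For large $j$ let $c_j=\sup\{r:\Psi(r)\le j/16\}\ge1$ and $r_j=c_j/2$. Then $r_j\to\infty$ and $g(2r_j)\le e^{j/16}$. Since $r>c_j$ implies $j<16\Psi(r)$,
\[
\sum_jc_j^{-2}=2\sum_j\int_{c_j}^\infty\frac{dr}{r^3}\le32\int_1^\infty\frac{\Psi(r)}{r^3}\,dr<\infty .
\]
By choosing finitely many initial terms large enough, we obtain a sequence $(r_j)_{j\ge0}$ with $\sum_jr_j^{-2}<T$.

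Let $t_j=\sum_{l<j}r_l^{-2}$, and let $\psi=r_j$ on $[t_j,t_{j+1})$, so that $\int_0^{t_j}\psi^2=j$. Let $\mathbf e$ be the first coordinate vector, and let $D$ be the process
\[
1+\int_0^t\psi(s)\,\mathbf e\cdot dW_s-\frac12\int_0^t\psi(s)^2ds
\]
stopped at its first zero $\sigma>0$. A Chernoff bound gives $\PP(\sigma>t_j)\le e^{1/2-j/8}$. So, almost surely, $\sigma\le t_j$ for some $j$. Put $\delta_t=\psi(t)\one_{\{t<\sigma\}}\mathbf e$.

For each $j$, the process $W-\int_0^{\cdot\wedge t_j}\delta_s\,ds$ is a Brownian motion under an equivalent measure that agrees with $\PP$ on $\cF_0$. It therefore drives a canonical forward process from $X_0$. By the pathwise construction in Lemma~\ref{lem:doob}, the processes with indices at least $j$ coincide on $\{\sigma\le t_j\}$. Their limit $X$ is adapted to $(X_0,W)$, and it solves the forward equation with $Z_t=z^\star(t,X_t)-\delta_t$. By Lemma~\ref{lem:ito}, $Y_t=u(t,X_t)-D_t$ completes this to a strong solution.

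Before $\tau_k$ we have $|Z_t|\le C_k+|\delta_t|$. For large $j$, the interval $[t_j,t_{j+1})\cap[0,\sigma)$ therefore contributes at most
\[
4g(2r_j)\,\PP(\sigma>t_j)\le4e^{1/2-j/16}
\]
to \eqref{eq:class}. At all remaining times before $\tau_k$, $Z$ is bounded by a constant. So the solution belongs to $\cU_g$.

It remains to show that its terminal law is not $p_0$. Let $\mathcal H=\{y:y_1>0\}$, let $h_+$ be defined as $h$ with $\pi\one_{\mathcal H}$ in place of $\pi$, and let $\Phi=h_+/h\in(0,1)$. The derivative $\partial_{x_1}\Phi(t,x)$ is a positive multiple of the covariance of $\one_{\mathcal H}(y)$ and $y_1$ under the positive density $\varphi_{t,T}(x,y)\pi(y)/h(t,x)$. Hence it is strictly positive.

Since $h$ and $h_+$ solve the same linear equation, $\Phi$ solves the backward equation of the canonical diffusion. So $\Phi(t,X_t)$ has drift $-b(t)\,\delta_t\cdot\nabla\Phi(t,X_t)$. As in Lemma~\ref{lem:ito}, $\Phi(t,X_t)\to\one_{\mathcal H}(X_T)$ a.s. Localizing, and then using bounded and monotone convergence, we obtain
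\[
\PP(X_T\in\mathcal H)=\E\Phi(0,X_0)-\E\int_0^\sigma b(t)\psi(t)\,\partial_{x_1}\Phi(t,X_t)\,dt<\E\Phi(0,X_0)=p_0(\mathcal H).\qedhere
\]
\end{proof}

\end{document}
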